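# How Much Training Can an Observed Loss Replace? Tight Bounds for Non-stochastic Best Arm Identification on Least-Squares Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Jamieson and Talwalkar showed that Successive Halving finds the best of $n$ converging loss sequences with $O(H\log n)$ pulls and $O(n)$ observed losses, where $H$ measures how slowly the sequences separate. We determine how far this can be improved for gradient descent on least squares. Suppose that arms separate by a margin $e^{-\Lambda}$, polynomially small in $H$, and that $M\ge4n$ losses may be observed, each to within $e^{-P}$. For $P\ge2\Lambda$ and $H\ge n\Lambda$, the minimax number of pulls has order

$$\sqrt{nH\Lambda}\;+\;H\log\Big(1+\frac{n\Lambda}{M+\Lambda}\Big)\;+\;\frac{\Lambda}{P}\,H\log n .$$

With exact losses, observations substitute for training, up to a quadratic saving per arm. With noise polynomial in the margin, Successive Halving is optimal, logarithm included. The algorithm is deterministic, while the lower bound covers adaptive randomized algorithms. Both extend to arbitrary profiles of separation times.

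## 1 Introduction

Hyperparameter search spends effort on training models and on evaluating them. Jamieson and Talwalkar (2016) modeled it as a bandit problem in which a pull is a training step and each arm's losses converge at an unknown rate. If the $r$th best arm separates from the best after $\tau_r$ steps, their analysis of Successive Halving gives a budget of $O(H\log n)$, where $H=\max_r r\tau_r$. They suggested that this is tight up to logarithms. They also recommended the algorithm because it observes only about $2n$ losses.

Their running example and their first experiment are least-squares problems. Under full-batch gradient descent, such problems have learning curves that are mixtures of decaying exponentials, so early losses carry information about later ones. *How many training steps can be saved by observing more losses?*

Two difficulties stand in the way of an answer.

1. There is no small parametric model to fit. A curve may mix arbitrarily many exponentials, with unknown rates and weights of either sign.
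2. An observed loss is a real number, and the algorithm chooses adaptively and at random when to look. A lower bound must show that a few exact values reveal almost nothing, even when the whole trained part of the curve would reveal the answer.

We answer the question up to constant factors. Using $m$ observations, the number of pulls needed to predict an arm's loss at step $s$ to within $e^{-\Lambda}$ is of order

$$\phi(s,m)=\min\Big\{s,\ \max\Big\{\frac{\Lambda s}{m},\ \frac{\Lambda s}{P},\ \sqrt{\Lambda s}\Big\}\Big\}.\tag{1}$$

The minimax budget is the sum of these costs over the arms, under the best division of the observations. The algorithm uses a classical polynomial approximation. Our main contribution is the matching lower bound.

Section 2 gives the setting and Section 3 the main results. Section 4 shows that least squares both fits the setting and contains its hardest instances. Proofs are in the appendix.

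## 2 Best arm identification with exponential learning curves

There are $n\ge2$ arms. An oblivious adversary fixes true losses $\ell_{i,t}$ and reported losses $y_{i,t}$ for all $i\in[n]$ and $t\ge1$.

> **Best Arm Problem with Two Budgets**
>
> The algorithm takes at most $B$ actions of the first kind and $M$ of the second, in any order, and then names an arm.
>
> *Pull* arm $i$: its counter $T_i$, initially $0$, increases by one.
>
> *Observe* an arm $i$ with $T_i\ge1$: the number $y_{i,T_i}$ is revealed.

The best arm minimizes $\nu_i=\lim_t\ell_{i,t}$. Let $\Delta_r$ be the $r$th smallest limit minus the smallest, and let

$$\bar\gamma(t)=\max_i\sup_{t'\ge t}|\ell_{i,t'}-\nu_i|$$

be the envelope. Fix a margin $\varepsilon=e^{-\Lambda}$ with $\Lambda\ge20$, a precision $P\in[2\Lambda,\infty]$, and a *profile* of integers $\tau_2\ge\dots\ge\tau_n\ge1$. An instance is *admissible* if the following hold.

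- **(C1)** $\ell_{i,t}=\nu_i+\int_{[0,1)}x^t\,d\mu_i(x)$, where $\mu_i$ is a signed measure of total variation at most $1$.
- **(C2)** $|y_{i,t}-\ell_{i,t}|\le e^{-P}$.
- **(C3)** $\Delta_r\ge2\bar\gamma(\tau_r)+\varepsilon$ for $r=2,\dots,n$.

Condition (C3) is the separation condition of Jamieson and Talwalkar with a margin added. Condition (C1) allows non-monotone curves and arbitrarily slow convergence. Its bound on total variation fixes the unit of loss.

Let $B^*(M)$ be the least $B$ for which some randomized algorithm names the best arm with probability at least $2/3$ on every admissible instance. With $\phi$ as in (1) and $\phi(s,0)=s$, define

$$\Phi(M)=\min\Big\{\sum_{r=2}^n\phi(\tau_r,m_r)\ :\ m_r\ge0,\ \sum_{r=2}^n m_r\le M\Big\}.$$

The function $\phi$ is non-decreasing in $s$ and non-increasing in $m$. For $K\ge1$,

$$\phi(s,m)\le K\phi(s,Km),\qquad\text{and hence}\qquad\Phi(M)\le K\Phi(KM).\tag{2}$$

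Logarithms are natural unless marked, and $\asymp$ denotes equality up to constant factors.

### 2.1 Related work

Successive Halving is due to Karnin et al. (2013), and its non-stochastic analysis underlies Hyperband (Li et al., 2018). Brandt et al. (2022) prove lower bounds in a combinatorial extension of the non-stochastic problem. Those bounds concern arbitrary convergent sequences and almost surely correct algorithms.

For stochastic arms, Carpentier and Locatelli (2016) show that a factor $\log n$ is unavoidable. We borrow their device of turning each arm in turn into the best one. Cella et al. (2021) and Mussi et al. (2024) exploit parametric and concave learning curves, respectively. None of these works determines a trade-off between pulls and observations.

## 3 Proposed algorithm and analysis

The algorithm is Successive Halving with each observed loss replaced by a forecast. Let $C_l$ be the Chebyshev polynomial of degree $l$. For an integer $m\ge5\Lambda$, let $X$ be a sum of $\rho=\lfloor m^2/(4\Lambda)\rfloor$ independent uniform signs. Define deterministic coefficients $b_0,\dots,b_{m-1}$ by

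$$p_m(u)=\sum_{l=0}^{m-1}b_lu^l=\mathbb E\big[C_{|X|}(u)\mathbf 1\{|X|<m\}\big]+\mathbb P(|X|\ge m).$$

This is the approximation to $u^\rho$ of Newman and Rivlin (1976), in the form given by Sachdeva and Vishnoi (2013), shifted so that $p_m(1)=1$.

> **Forecast**$(s,a)$, for an arm $i$ that has been pulled $t_0$ times
>
> 1. Set $m=\lfloor\min\{a,P/2,\sqrt{\Lambda s}\}\rfloor$.
> 2. If $m<5\Lambda$, pull $s$ times, observe, and return $y_{i,t_0+s}$.
> 3. Otherwise set $h=\lceil4\Lambda s/m^2\rceil$. Pull $mh$ times, observing after every $h$ pulls, and return $\sum_{l=0}^{m-1}b_l\,y_{i,t_0+(l+1)h}$.
>
> **Forecast Halving**, with observation allowances $a_j\ge0$
>
> For $j=\lceil\log_2n\rceil-1,\dots,0$, score every remaining arm by Forecast$(\tau_{2^j+1},a_j)$ and keep the $2^j$ arms with the lowest scores. Output the last arm.

### 3.1 Analysis of Forecast Halving

Observations spaced $h$ steps apart determine the integral of a polynomial of degree $m$ in $x^h$. Such a polynomial can imitate a power of order $m^2/\Lambda$. The forecast therefore reaches about $m/\Lambda$ times as far as the training.

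**Theorem 1 (Sufficiency).** *For every profile and every $M\ge4n$, there are allowances with which Forecast Halving returns the best arm on every admissible instance, using at most $M$ observations and $5120\,\Phi(M)$ pulls.*

### 3.2 Comparison to arbitrary strategies

One might hope to do better with uneven observation times, nonlinear forecasts or randomization. The next theorem rules this out whenever the margin is polynomially small.

**Theorem 2 (Necessity).** *For every $\alpha\in(0,1]$ there is $c_\alpha>0$ such that, for every profile with $\Lambda\ge\alpha\log(n\tau_2)$ and every $M\ge1$,*

$$B^*(M)\ge c_\alpha\Phi(M).$$

The proof adds a tiny random mixture of exponentials to every arm and hides a late drop in one arm's loss behind it. A single contour estimate (Lemma 2) shows that detecting the drop early takes both many observations and many digits.

**Example 1.** Let $\tau_r=\tau$ for all $r$, let losses be exact, and assume the margin condition of Theorem 2. Then $B^*(M)\asymp n\phi(\tau,M/n)$. Throughout the range $n\Lambda\le M\le n\sqrt{\Lambda\tau}$,

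$$B^*(M)\cdot M\asymp n^2\Lambda\tau .$$

Suppose an observation takes as long as $\kappa$ pulls. For $1\le\kappa\le\tau/\Lambda$, the least total time has order $n\sqrt{\kappa\Lambda\tau}$. For larger $\kappa$, every algorithm needs time $\Omega(n\tau)$.

### 3.3 Comparison to Successive Halving

The guarantee of Successive Halving corresponds to the profile $\tau_r=\lfloor H/r\rfloor$, for which $\Phi$ has a closed form.

**Theorem 3.** *Let $\tau_r=\lfloor H/r\rfloor$, with $H\ge n\Lambda$, $M\ge4n$ and $\Lambda\ge\alpha\log H$. Up to factors depending only on $\alpha$,*

$$B^*(M)\asymp\sqrt{nH\Lambda}+H\log\Big(1+\frac{n\Lambda}{M+\Lambda}\Big)+\frac{\Lambda}{P}H\log n .$$

The algorithm need not know $H$. Given $B$, $M$, $\Lambda$ and $P$, it uses the largest $H$ whose schedule fits its budgets, since increasing $H$ only enlarges the admissible class.

| Precision | Observed losses | Minimax number of pulls |
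|---|---|---|
| $P=O(\Lambda)$ | any $M\ge4n$ | $H\log n$ |
| exact | $M=4n$ | $H\log\min\{n,\Lambda\}$ |
| exact | $n\Lambda\le M\le\sqrt{nH\Lambda}$ | $nH\Lambda/M$ |
| exact | $M\ge\sqrt{nH\Lambda}$ | $\sqrt{nH\Lambda}$ |

*Table 1. Special cases of Theorem 3, up to constants. The guarantee of Successive Halving is $O(H\log n)$ in every row.*

The first row confirms the tightness suggested by Jamieson and Talwalkar, with no logarithmic gap. It also applies in their original model, because the reported losses in our construction converge and satisfy their separation condition. The other rows show how much accurate losses change the answer.

**Example 2.** Take $\nu_i=i/n$, as in their second example, with exact losses satisfying (C1) and $\bar\gamma(t)\le n/t$. For large $n$, (C3) holds with $\varepsilon=1/(2n)$ and $\tau_r=\lceil4n^2/(r-1)\rceil$, so $H\asymp n^2$. Successive Halving is guaranteed to succeed with $O(n^2\log n)$ pulls. Forecast Halving needs $O(n^2\log\log n)$ pulls with $4n$ observations. With $O(n^{3/2}\sqrt{\log n})$ observations, it needs only $O(n^{3/2}\sqrt{\log n})$ pulls.

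Large savings require high precision. Saving a factor $K$ needs $P=\Omega(K\Lambda)$, so fixed-precision arithmetic permits only a bounded gain in the worst case.

## 4 Hyperparameter optimization for least squares

### 4.1 Posing as a problem with exponential learning curves

Let each arm run gradient descent on a least-squares or ridge objective, with step size at most the inverse of the largest curvature. Arms may differ in features, kernel, penalty, step size or initialization. In an orthonormal eigenbasis $(u_l)$, the iterates satisfy

$$\theta_t-\theta_\infty=\sum_le_lx_l^tu_l,\qquad x_l\in[0,1).$$

The validation loss $\ell_t=\|Z\theta_t-b\|^2$ then expands as

$$\ell_t=\nu+2\sum_lx_l^te_l\langle Z\theta_\infty-b,Zu_l\rangle+\sum_{l,l'}(x_lx_{l'})^te_le_{l'}\langle Zu_l,Zu_{l'}\rangle .$$

By Cauchy–Schwarz, its measure has total variation at most $2D\sqrt\nu+D^2$, where $D=\|Z\|_F\|\theta_0-\theta_\infty\|$. Dividing all losses by a common upper bound on this quantity gives (C1). The bound enters $\Lambda$ and $P$ only through its logarithm.

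Conversely, least squares already contains the hardest instances.

**Theorem 4.** *Assume the hypotheses of Theorem 2.*

*(a) Its conclusion holds even if the algorithm need only succeed on admissible instances in which the arms are feature subsets of one least-squares problem, trained by gradient descent and scored by squared validation error.*

*(b) If it need only succeed on admissible instances whose curves are least-squares training losses of gradient descent, it still needs $B\ge c_\alpha\max_{2\le q\le n}q\,\phi(\tau_q,M/q)$.*

Part (b) matches Theorem 1 for constant profiles. Thus the product law of Example 1 holds even for these decreasing, convex curves.

### 4.2 Related work

Learning-curve extrapolation is widely used in tuning (Swersky et al., 2014; Domhan et al., 2015; Kadra et al., 2023). Swersky et al. use a Gaussian prior over mixtures of exponentials to predict losses. Our adversary uses a prior of that kind to conceal them.

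Each term of (1) has a precedent in the study of a single function.

- The square root is the familiar Chebyshev acceleration (Sachdeva and Vishnoi, 2013). Here the tuner obtains it from scalar losses, without changing the optimizer.
- The term $\Lambda s/P$ reflects known limits on stable extrapolation (Demanet and Townsend, 2019). In particular, Brown and Grabovsky (2024) show that an $L^2$ error $\eta$ in a completely monotone function on $[0,1]$ grows to about $\eta^{(2/\pi)\arcsin(1/x)}$ at $x>1$.
- The term $\Lambda s/m$ is related to Newman's (1976) inequality, which bounds the derivative of a sparse polynomial through the sum of its exponents. Lemma 2 adapts his technique of Blaschke products and contour integrals.

To our knowledge, the randomized lower bound on observations and the joint minimax characterization are new.

## 5 Future directions

Our lower bound requires a polynomially small margin, and its constant is very small, decaying exponentially in $1/\alpha$. We do not know whether randomized observation times help when the margin is constant. For training losses with a non-constant profile, Theorem 4(b) leaves a gap polylogarithmic in $n$. It would also be useful to know which non-quadratic objectives permit any forecasting.

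## A Proof of Theorem 1

**Lemma 1.** *Forecast$(s,a)$ uses at most $20\phi(s,a)$ pulls and $1+a$ observations. Under (C1) and (C2), its output differs from $\ell_{i,t^*}$ by less than $\varepsilon/2$, for a time $t^*\ge s$ that depends on the arm only through $t_0$.*

*Proof.* Put $\omega=\min\{a,P,\sqrt{\Lambda s}\}$. Then $\phi(s,a)=\min\{s,\Lambda s/\omega\}$ and $\omega\le2(m+1)$. If $m<5\Lambda$, then $\omega\le12\Lambda$, so $s\le12\phi(s,a)$. The error is at most $e^{-P}\le\varepsilon^2$, with $t^*=t_0+s$.

Now let $m\ge5\Lambda$. Since $m^2\le\Lambda s$ and $\omega\le4m$,

$$mh\le\frac{4\Lambda s}{m}+m\le\frac{5\Lambda s}{m}\le\min\Big\{s,\frac{20\Lambda s}{\omega}\Big\}.$$

The identity $uC_l=(C_{l+1}+C_{|l-1|})/2$ gives $u^\rho=\mathbb E\,C_{|X|}(u)$ by induction. As $|C_l|\le1$ on $[0,1]$, Hoeffding's inequality yields

$$|p_m(u)-u^\rho|\le2\,\mathbb P(|X|\ge m)\le4e^{-m^2/(2\rho)}\le4\varepsilon^2\qquad(0\le u\le1).$$

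The same recurrence shows that the absolute coefficients of $C_l$ sum to at most $e^l$. Hence $\sum_l|b_l|\le e^m$, and reporting errors change the output by at most $e^{m-P}\le e^{-m}\le\varepsilon^2$.

Since $p_m(1)=1$, the output without reporting errors is

$$\nu_i+\int x^{t_0+h}p_m(x^h)\,d\mu_i(x).$$

This is within $4\varepsilon^2$ of $\ell_{i,t^*}$ for $t^*=t_0+(\rho+1)h\ge s$. Finally, $5\varepsilon^2<\varepsilon/2$. ∎

**Correctness.** All arms in round $j$ share one time $t^*\ge\tau_{2^j+1}$. By (C3), any arm of rank greater than $2^j$ has a true loss at $t^*$ that exceeds the best arm's by at least $\varepsilon$. By Lemma 1 its score is strictly higher. So the best arm survives each round.

**Budgets.** Let $(m_r)$ attain $\Phi(M)$. Put $I_0=\{2\}$ and $I_j=\{2^{j-1}+2,\dots,2^j+1\}$ for $1\le j<\lceil\log_2n\rceil$. These are disjoint subsets of $\{2,\dots,n\}$ with $|I_j|\ge2^{j-1}$. Choose

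$$a_j=2^{-j-3}\sum_{r\in I_j}m_r .$$

Round $j$ has at most $2^{j+1}$ arms, and the sizes of all rounds sum to less than $3n$. There are therefore at most $3n+M/4\le M$ observations.

At least half of the ranks $r\in I_j$ have $m_r\le32a_j$, and all have $\tau_r\ge\tau_{2^j+1}$. By (2),

$$\sum_{r\in I_j}\phi(\tau_r,m_r)\ge\frac{2^{j-2}}{32}\,\phi(\tau_{2^j+1},a_j).$$

Round $j$ uses at most $2^{j+1}\cdot20\,\phi(\tau_{2^j+1},a_j)$ pulls, which is at most $5120$ times the left side. Summing over $j$ proves the theorem. ∎

## B Proof of Theorem 2

### B.1 An estimate for few terms or few digits

**Lemma 2.** *Let $A\subseteq\{1,\dots,T\}$, and let $p(x)=\sum_{t\in A}a_tx^t$ satisfy $|p|\le1$ on $[0,1]$. Let $m$ be a positive integer such that $|A|\le m$ or $\sum_t|a_t|\le3^m$. Then for every entire function $g$ and every $R\ge2T$,*

$$\Big|\sum_{t\in A}a_tg(t)\Big|\le\frac RT\,e^{8mT/R}\max_{|z|=R}|g(z)|.$$

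*Proof.* Let $F(z)=\sum_ta_t/(z+t)$. For $\operatorname{Re}z>0$ we have $F(z)=\int_0^1p(x)x^{z-1}dx$. Hence $|F(z)|\le1/T$ when $\operatorname{Re}z\ge T$. We claim that

$$|F(z)|\le T^{-1}(1+8T/R)^m\qquad\text{for }|z|=R.\tag{3}$$

Only points with $\operatorname{Re}z<T$ remain to be checked.

*Case $|A|\le m$.* Put

$$\beta(z)=\prod_{t\in A}\frac{z+t}{z-2T-t}.$$

Then $|\beta|=1$ on the line $\operatorname{Re}z=T$. The rational function $F\beta$ has no pole in $\operatorname{Re}z\le T$ and vanishes at infinity. By the maximum principle, $|F\beta|\le1/T$ in that half-plane. On $|z|=R$, each factor of $1/\beta$ has modulus at most $1+4T/(R-T)\le1+8T/R$. This gives (3).

*Case $\sum_t|a_t|\le3^m$.* Put $\beta(z)=\big(z/(z-8T)\big)^m$, and consider the region $\{\operatorname{Re}z\le4T,\ |z|\ge2T\}$. There $F\beta$ has no pole, and it vanishes at infinity. On the boundary line, $|\beta|=1$ and $|F|\le1/T$. On the boundary circle, $|\beta|\le3^{-m}$ and $|F|\le3^m/T$. Thus $|F\beta|\le1/T$ throughout the region. Since $1/\beta=(1-8T/z)^m$, we again get (3).

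By the residue theorem,

$$\sum_ta_tg(t)=\frac1{2\pi\mathrm i}\oint_{|z|=R}F(z)g(-z)\,dz,$$

and the lemma follows from (3). ∎

### B.2 The hard instances

Set

$$N=n\tau_2,\qquad k=\lfloor\Lambda/10\rfloor,\qquad\sigma=\frac{\varepsilon}{200N^2},\qquad c=\frac{e^{-240/\alpha}}{1600}.$$

Then $N\le e^{\Lambda/\alpha}$, $k\ge\max\{2,\Lambda/20\}$ and $144^k\varepsilon\le\sqrt\varepsilon$.

**A late drop.** We use the standard majority-amplification polynomial. For $s\ge1$, let

$$g_s(z)=\sum_{l=0}^k\binom{2k}{l}u^l(1-u)^{2k-l},\qquad u=e^{-3z/s}.$$

For real $t\ge0$, $g_s(t)$ is a binomial probability and so lies in $[0,1]$. Expanding the complementary sum gives

$$1-g_s(t)=\sum_{l=k+1}^{2k}\lambda_le^{-3lt/s},\qquad\sum_l|\lambda_l|\le\sum_l\binom{2k}{l}2^{2k-l}=9^k.$$

Write $G_s(t)=\sum_l|\lambda_l|e^{-3lt/s}$. Then

$$0\le1-g_s(t)\le G_s(t)\le9^ke^{-3(k+1)}\le\tfrac1{50}\qquad(t\ge s).\tag{4}$$

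For complex $|z|\le s/6$ we have $|u|\le e^{1/2}$ and $|1-u|\le6|z|/s\le1$. Therefore

$$|g_s(z)|\le4^ke^{k/2}(6|z|/s)^k\le(40|z|/s)^k.\tag{5}$$

**The base law.** Let $J=\lfloor\log_2n\rfloor$. Define groups of arms $U_1=\{1,2\}$ and $U_j=\{2^{j-1}+1,\dots,2^j\}$ for $2\le j\le J$. Fix a *window* $W=\{j_0+1,\dots,j_1\}\subseteq[J]$ with at most $k$ elements. For $j\in W$ put $v_j=16^{j-j_0}\varepsilon$, so that

$$16\varepsilon\le v_j\le9^{-k}\sqrt\varepsilon .$$

An arm in $U_j$ receives limit $0$ if $j\le j_0$, and limit $v_j$ if $j\in W$. Arms with index above $2^{j_1}$ receive limit $20\sqrt\varepsilon$.

Let $d=\tau_2+1$, and let $x_l=\frac12\big(1+\cos\frac{(2l-1)\pi}{2d}\big)$ for $l\in[d]$ be the Chebyshev nodes of $[0,1]$. Under the base law $\mathbb P_0$,

$$\ell_{i,t}=\nu_i+\sum_{l=1}^dw_{i,l}x_l^t,\qquad y_{i,t}=\ell_{i,t}+e^{-P}\xi_{i,t}.$$

The $w_{i,l}$ and the $\xi_{i,t}$ with $t\le\tau_2$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\xi_{i,t}=0$ for $t>\tau_2$. There are at most $3N$ Gaussian variables. Let $\mathcal E$ be the event that their absolute values sum to at most $\varepsilon/N$. By Markov's inequality, $\mathcal E$ fails with probability at most $3/200$.

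**The alternatives.** For $j\in W$ and $i\in U_j$, put $s=\tau_{2^j}$. Obtain $\mathbb P_i$ from $\mathbb P_0$ by subtracting $2v_jg_s(t)$ from both $\ell_{i,t}$ and $y_{i,t}$. Arm $i$ now has limit $-v_j$ and is the unique best arm.

**Lemma 3.** *Under $\mathbb P_i$, on $\mathcal E$, the instance is admissible. More precisely, the measures have total variation at most $3\sqrt\varepsilon$, the reporting errors are at most $\varepsilon e^{-P}$, all true and reported losses lie in $[-0.01,0.01]$, and*

$$\Delta_r\ge2\big(2\bar\gamma(\tau_r)+\varepsilon\big)\qquad(2\le r\le n).$$

*Proof.* Each total variation is at most $2\cdot9^kv_j+\varepsilon\le3\sqrt\varepsilon$. The bound on reporting errors is immediate, and every loss has absolute value at most $21\sqrt\varepsilon<0.01$.

If $r\le2^j$, then $\tau_r\ge s$, so (4) gives $\bar\gamma(\tau_r)\le v_j/25+\varepsilon$. Here $\Delta_r\ge v_j$.

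If $r>2^j$, use $\bar\gamma(\tau_r)\le2v_j+\varepsilon$. Every arm with index above $2^j$ has limit at least $16v_j$, so $\Delta_r\ge17v_j$.

In both cases the claim follows from $\varepsilon\le v_j/16$. ∎

### B.3 The drop cannot be detected early

Keep $i$, $j$ and $s$ as above. Call a finite set $A$ of positive integers *light* if it is empty or $\max A\le c\,\phi(s,|A|)$. Subsets of light sets are light.

**Lemma 4.** *If $A$ is light and $(a_t)_{t\in A}$ is a nonzero real vector, then $V=\operatorname{Var}\big(\sum_ta_ty_{i,t}\big)$ is positive and*

$$\Big|\sum_ta_tg_s(t)\Big|\le\frac{\sqrt V}{50}.$$

*Proof.* Let $T=\max A$. Lightness implies

$$T\le cs\qquad\text{and}\qquad T\min\{|A|,P\}\le c\Lambda s.\tag{6}$$

The second inequality is immediate if the maximum in (1) is attained by one of its first two terms. Otherwise $T|A|\le T^2\le c^2\Lambda s$.

The polynomial $p(x)=\sum_ta_tx^t$ is nonzero and has degree less than $d$. Hence

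$$V=\sigma^2\Big(\sum_lp(x_l)^2+e^{-2P}\sum_ta_t^2\Big)>0.$$

Rescale $a$ so that $V=\sigma^2/4$, and write $p(x)=\sum_{h<d}\hat p_hC_h(2x-1)$. By Cauchy–Schwarz and the discrete orthogonality of Chebyshev polynomials,

$$\max_{[0,1]}p^2\le(2d-1)\Big(\hat p_0^2+\tfrac12\sum_{h\ge1}\hat p_h^2\Big)=\frac{2d-1}{d}\sum_lp(x_l)^2\le1.$$

Let $m=\min\{|A|,\lceil2P/\alpha\rceil\}$. If $m<|A|$, then

$$\sum_t|a_t|\le\sqrt T\,e^P\le e^{\Lambda/\alpha+P}\le3^m.$$

So Lemma 2 applies in either case. By (6), $mT\le3c\Lambda s/\alpha$.

Take $R=\sqrt c\,s$, which lies in $[2T,s/6]$. Then $R/T\le N\le e^{\Lambda/\alpha}$ and $8mT/R\le24\sqrt c\,\Lambda/\alpha\le\Lambda/\alpha$. Lemma 2 and (5) give

$$\Big|\sum_ta_tg_s(t)\Big|\le e^{2\Lambda/\alpha}(40\sqrt c)^k\le e^{-4\Lambda/\alpha}\le\frac{\varepsilon}{20000N^2}=\frac{\sqrt V}{50}.\qquad∎$$

Now fix an algorithm that succeeds with probability at least $2/3$ on the instances of Lemma 3. By truncation, we may assume that it respects its budgets on every input. Let $A_i$ be the set of counter values at which it observes arm $i$. Put $\bar T_i=\mathbb E_0T_i$ and $\bar m_i=\mathbb E_0|A_i|$, with $T_i$ the final counter.

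Call arm $i$ *eligible* if $\mathbb P_0(\text{output}=i)\le1/2$. At most one arm is ineligible.

**Lemma 5.** *If $j\in W$ and $i\in U_j$ is eligible, then $\phi(\tau_{2^j},\bar m_i)\le400\,\bar T_i/c$.*

*Proof.* Halt the algorithm just before any observation that would make $A_i$ cease to be light. Condition on its internal randomness and on all other arms, which have the same law under $\mathbb P_0$ and $\mathbb P_i$. Each observation time $t_h$ of arm $i$ is then determined by the earlier observations of that arm.

Consider a realized list of distinct times $t_1,t_2,\dots$. For this fixed list, let $L_h$ be the linear form obtained by subtracting from $y_{i,t_h}$ its linear regression on the earlier observations. The $L_h$ are uncorrelated, with variances $V_h>0$.

Given the past, the $h$th observation is Gaussian with variance $V_h$ under both laws. Its two conditional means differ by $\delta_h$, the value of $L_h$ on the vector $(-2v_jg_s(t))_t$.

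Let $S=\sum_h\delta_h^2/V_h$. The form $\sum_h(\delta_h/V_h)L_h$ has variance $S$ and takes the value $S$ on that vector. Since $2v_j\le1$, Lemma 4 gives $S\le\sqrt S/50$. Thus $S\le1/2500$ on every path.

By the chain rule, the Kullback–Leibler divergence between the two halted transcripts is $\mathbb E_0S/2\le1/5000$. By Pinsker's inequality, their total variation distance is at most $1/100$.

The event that $A_i$ is light and the output is not $i$ is determined by the halted transcript. By Lemma 3, its $\mathbb P_i$-probability is at most $1/3+3/200$. Its $\mathbb P_0$-probability is therefore below $0.36$, and eligibility gives

$$\mathbb P_0(A_i\text{ is not light})>0.14.$$

By Markov's inequality, $T_i\le20\bar T_i$ and $|A_i|\le20\bar m_i$ hold together with $\mathbb P_0$-probability at least $0.9$. Some outcome therefore satisfies both while $A_i$ is not light. For that outcome, by (2),

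$$20\bar T_i\ge\max A_i>c\,\phi(s,|A_i|)\ge c\,\phi(s,20\bar m_i)\ge\frac c{20}\,\phi(s,\bar m_i).\qquad∎$$

### B.4 Summing over the arms

Partition $[J]$ into $Q=\lceil J/k\rceil\le30/\alpha$ windows, each with its own base law. Every group $U_j$ has at least $2^{j-2}$ eligible arms under the law of its window. Assign each rank $r\le n$ with $2^j\le r<2^{j+1}$ to such an arm $i(r)$, using each arm at most four times. Put $m_r=\bar m_{i(r)}$.

Under each base law, $\sum_i\bar m_i\le M$ and $\sum_i\bar T_i\le B$. Since $\tau_r\le\tau_{2^j}$, Lemma 5 gives

$$\sum_{r=2}^nm_r\le4QM,\qquad\sum_{r=2}^n\phi(\tau_r,m_r)\le\frac{1600\,QB}{c}.$$

By (2), $\Phi(M)\le4Q\,\Phi(4QM)\le6400\,Q^2B/c$. This proves Theorem 2. ∎

## C Proof of Theorem 3

Since $n\tau_2\le H^2$, Theorem 2 applies with $\min\{1,\alpha/2\}$ in place of $\alpha$. It remains to estimate $\Phi(M)$. We have $\tau_r\asymp H/r$, $\tau_r\ge\Lambda/2$ and $P\ge\Lambda$, so

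$$\phi(\tau_r,m)\asymp\frac Hr\min\Big\{1,\frac\Lambda m\Big\}+\frac{\Lambda H}{Pr}+\sqrt{\frac{\Lambda H}{r}}.$$

Summed over $r$, the last two terms have orders $(\Lambda/P)H\log n$ and $\sqrt{nH\Lambda}$. Put $u=\max\{1,M/\Lambda\}$, so that $n/u\asymp n\Lambda/(M+\Lambda)$. We must show that

$$Y:=\min_{\sum m_r\le M}\ \sum_{r=2}^n\frac1r\min\Big\{1,\frac\Lambda{m_r}\Big\}\asymp\log(1+n/u).$$

*Lower bound.* Let $q\in\{2,4,\dots,2^J\}$, where $J=\lfloor\log_2n\rfloor$. At least half of the ranks in $(q/2,q]$ have $m_r\le4M/q$. They contribute at least $\frac1{16}\min\{1,q/u\}$. The sum of these contributions over $q$ has order $\log(1+n/u)$.

*Upper bound.* Let $q=\min\{n,\lfloor u\rfloor\}$. Take $m_r=M/(2\sqrt{qr})$ for $r\le q$, and $m_r=0$ otherwise. This is feasible, and gives

$$Y\le4q/u+\log(n/q)=O\big(\log(1+n/u)\big).\qquad∎$$

## D Proof of Theorem 4

Appendix B uses the algorithm's correctness only on the instances of Lemma 3. It is enough to transform those instances into admissible ones of the required kind, by a known map of the observations.

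**(a)** Apply $\psi(u)=(1+u)^2/2$ to all true and reported losses. On $[-0.01,0.01]$ its derivative lies in $[0.99,1.01]$. So it preserves the best arm, and the slack in Lemma 3 preserves (C2) and (C3).

For (C1), write $f_t=\ell_t-\nu$ and note that

$$\psi(\ell_t)=\psi(\nu)+(1+\nu)f_t+f_t^2/2.$$

If $f$ is a mixture of exponentials with total variation $V\le3\sqrt\varepsilon$, the new mixture has total variation at most $1.01V+V^2/2\le1$.

It remains to realize these curves. Before the transformation, an arm has the form $\ell_t=\nu+\sum_{l\ge1}w_lx_l^t$, with finitely many $x_l\in(0,1)$. Add $x_0=0$ and $w_0=-\nu-\sum_{l\ge1}w_l$, so that

$$\ell_t=-\sum_{l\ge0}w_l(1-x_l^t)\qquad(t\ge1).$$

Give the arm one feature for each $l$. For each feature, create a training example in which that feature and the label both equal $\sqrt{1-x_l}$, and all other features vanish. The training objective is

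$$\tfrac12\sum_l(1-x_l)(\theta_l-1)^2.$$

Gradient descent from zero with unit step gives $\theta_{l,t}=1-x_l^t$. On a validation example with features $-w_l$ and label $-1$, half the squared error is exactly $\psi(\ell_t)$.

Give different arms disjoint features, and concatenate their validation features into one example. Training examples belonging to other arms add only a constant to an arm's objective. The arms are then feature subsets of a single problem.

**(b)** Given $q$, choose $j$ with $2^j\le q<2^{j+1}$. Use the window $W=\{j\}$, and write $v=v_j=16\varepsilon$ and $s=\tau_{2^j}$. Add the known sequence

$$1+2vG_s(t)+\frac\varepsilon N\sum_{l=1}^dx_l^t$$

to the true and reported losses of every arm.

Under each $\mathbb P_i$, on $\mathcal E$, all limits are now positive. All measures are nonnegative, with mass at most $4\cdot9^kv+2\varepsilon\le6\sqrt\varepsilon$. For $r\le2^j$, (4) gives

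$$2\bar\gamma(\tau_r)+\varepsilon\le8v/50+5\varepsilon\le v\le\Delta_r.$$

For $r>2^j$, we have $2\bar\gamma(\tau_r)+\varepsilon\le13\sqrt\varepsilon\le\Delta_r$. So the instances remain admissible.

A curve $\nu+\sum_lw_lx_l^t$ with $\nu,w_l\ge0$ is the training loss of unit-step gradient descent from zero on the least-squares objective

$$\nu+\tfrac12\sum_l(1-\sqrt{x_l})(\theta_l-\theta_l^*)^2,\qquad(\theta_l^*)^2=\frac{2w_l}{1-\sqrt{x_l}}.$$

Lemma 5 therefore applies. The group $U_j$ has at least $q/8$ eligible arms, and at least half of them satisfy $\bar m_i\le16M/q$. Using (2),

$$B\ge\frac q{16}\cdot\frac c{400}\,\phi(\tau_q,16M/q)\ge\frac{c}{102400}\,q\,\phi(\tau_q,M/q).\qquad∎$$
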